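# THE MINIMAX EXPONENT FOR PREDICTION BOXES IN RANDOM COEFFICIENT REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

A main reason for estimating the coefficient distribution in the model $Y=A+XB$ is to predict the response. Let $X$ be a $p\times q$ matrix independent of $(A,B)$, with $p$ and $q$ fixed. This paper constructs a minimum distance estimator that recovers the conditional probabilities of all axis-parallel boxes simultaneously at the rate $n^{-(q+1)/(4q+2)+o(1)}$, in root mean square over the covariate. The bound is uniform over all coefficient and covariate distributions, identified or not, and its exponent does not involve $p$. When the coordinates of the response have atomless conditional distributions, the same bound holds for the conditional coverage error of fitted prediction boxes, and no rule for choosing boxes has a better worst-case exponent. For the probabilities of all half-spaces or all ellipsoids, the worst-case rate is strictly slower once $p>8q+5$.

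*Key words and phrases.* Conditional coverage, minimum distance, minimax rate, panel data, polynomial partitioning.

## 1. Introduction

The multivariate random coefficient regression model is

$$Y_i=A_i+X_iB_i,\qquad 1\le i\le n. \tag{1.1}$$

The response $Y_i$ and the intercept $A_i$ lie in $R^p$, the slope $B_i$ lies in $R^q$, and $X_i$ is a $p\times q$ matrix. Individuals are iid. The coefficients $(A_i,B_i)$ have distribution $F_{AB}$ and are independent of $X_i$, which has distribution $F_X$. Both distributions are unknown, and only the pairs $(Y_i,X_i)$ are observed. In a panel, $p$ counts the periods and $q$ the regressors.

Beran and Millar (1994) proved that minimum distance estimators of $F_{AB}$ are weakly consistent under support and identification conditions. Their motivating problem, pursued in Beran (1995), was to find a prediction region $D_n(x)$ whose coverage, given that a new individual has covariate $x$, approaches a chosen level $\alpha$. For a panel, an axis-parallel box $D_n(x)$ is a simultaneous band for the new trajectory. How accurate can its conditional coverage be?

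Later work has concentrated on recovering $F_{AB}$ itself when $p=1$. Rates for its density, under smoothness and design conditions, appear in Beran, Feuerverger and Hall (1996), Hoderlein, Klemelä and Mammen (2010), Holzmann and Meister (2020) and Gaillac and Gautier (2022). Lim, Ye and Han (2025) obtained sliced Wasserstein rates for a minimum distance estimator, assuming bounded coefficients and a design that reaches all directions. Their exponents tend to zero as the dimension grows. When the design omits a cap of directions, the minimax Wasserstein rate is at best logarithmic [Cholaquidis (2026)].

This paper shows that prediction escapes these difficulties. Put

$$\rho_n=n^{-(q+1)/(4q+2)}=n^{-1/4-1/(8q+4)}. \tag{1.2}$$

For fixed $p$ and $q$, we construct an estimator of $F_{AB}$ whose fitted conditional probabilities $\hat P(\cdot\mid x)$ satisfy

$$E\int\sup_{\text{boxes }W}\bigl|\hat P(W\mid x)-P(Y\in W\mid X=x)\bigr|^2\,dF_X(x)\le n^{o(1)}\rho_n^2, \tag{1.3}$$

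uniformly over *all* $F_{AB}$ and $F_X$. Moments, densities and identifiability are not required. The exponent is the best possible, both in (1.3) and for the coverage of a single prediction box. It is $1/3$ for one regressor and always exceeds $1/4$. It does not depend on $p$, although the covariate has dimension $pq$ and the coefficients have dimension $p+q$.

Some related results help to place (1.3). Without a model, conditional coverage cannot be guaranteed in a useful way [Lei and Wasserman (2014)]. With Gaussian errors of known positive variance and bounded coefficients and regressors, Jiang and Guntuboyina (2021) obtained a nearly parametric Hellinger rate for the conditional density of a scalar response. Kunkel, Trabs and Gneiting (2026) treat multivariate responses under smoothness conditions, with exponents that deteriorate with the dimension of the covariate.

The rate (1.2) is familiar from a simpler problem. If $p=1$ and $y$ is fixed, then $P(Y\le y\mid X=x)$ is a mixture of indicators of half-spaces in $x$. Known entropy bounds give the rate $\rho_n$ for this one function [Ball and Pajor (1990), Siegel and Xu (2024)]. Madrid Padilla, Madrid Padilla and Chatterjee (2025) give general risk bounds with the supremum over $y$ *outside* the average over $x$. A prediction box moves with $x$, so coverage requires the supremum inside. This is a real difference. Each fixed half-space in $R^p$ also has its conditional probability estimable at the rate $\rho_n$, yet we prove that (1.3) fails for half-spaces when $p>8q+5$.

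Section 2 states the upper and lower bounds for boxes. Section 3 constructs the estimator. As in Beran and Millar (1994), it minimizes a Hilbertian distance between fit and data, but here the distance is built from the data by polynomial partitioning. Section 4 treats half-spaces and ellipsoids. All proofs are in Section 5.

## 2. Prediction boxes

This section determines the minimax exponent and relates it to weak consistency.

### 2.1. Definitions and rates

We use the following notation:

- $\beta=(a,b)$ for a point of $R^{p+q}$, $\beta(x)=a+xb$ for its response at $x$, and $\beta_j(x)$ for the $j$th coordinate of that response;
- $G^x$ for the distribution of $\beta(x)$ when $\beta$ has distribution $G$;
- *box* for a product of $p$ intervals, each open, closed or half-open, and possibly unbounded or empty;
- $\|\sigma\|$ for the supremum of $|\sigma(W)|$ over boxes $W$, where $\sigma$ is a finite signed measure on $R^p$.

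Thus $F_{AB}^x$ is the true conditional distribution of the response. Define

$$d^2(G,F_{AB})=\int\|G^x-F_{AB}^x\|^2\,dF_X(x).$$

Let $\hat F_n$ be the estimator of Section 3. It is a finitely supported distribution on $R^{p+q}$.

**THEOREM 2.1 (Uniform rate).** *There is a constant $C$, depending only on $p$ and $q$, such that for every $F_{AB}$, every $F_X$ and every $n\ge2$,*

$$\{E\,d^2(\hat F_n,F_{AB})\}^{1/2}\le e^{C\sqrt{\log n}}\rho_n. \tag{2.1}$$

Fix $0<\alpha<1$. Let $D_n(x)$ be any closed box, chosen measurably from the sample and $x$, such that

$$\hat F_n^x(\operatorname{int}D_n(x))\le\alpha\le\hat F_n^x(D_n(x)).$$

For example, enlarge a cube about the fitted coordinatewise median until its fitted probability reaches $\alpha$. If the marginals of $F_{AB}^x$ are atomless, the boundary of the box has probability zero. Hence

$$|F_{AB}^x(D_n(x))-\alpha|\le\|\hat F_n^x-F_{AB}^x\|, \tag{2.2}$$

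and (2.1) bounds the root mean square error of conditional coverage. When atoms are present, it still bounds the undercoverage.

No other way of choosing boxes improves the exponent.

**THEOREM 2.2 (Lower bound for coverage).** *Let every row of $X$ equal the same random vector, uniform on the unit ball of $R^q$. There is $c=c(q,\alpha)>0$ such that, for every $n$ and every measurable box-valued rule $D_n$,*

$$\sup_{F_{AB}}E\int|F_{AB}^x(D_n(x))-\alpha|\,dF_X(x)\ge c\rho_n .$$

*The supremum may be restricted to distributions with infinitely differentiable densities supported in the unit ball of $R^{p+q}$.*

Inequality (2.2) applies to any estimator of the conditional distributions. The minimax risk for the loss $d$, over all $(F_{AB},F_X)$, therefore lies between $c\rho_n$ and $e^{C\sqrt{\log n}}\rho_n$. So does the minimax coverage error over all pairs whose conditional marginals are atomless.

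REMARKS. (a) The densities in Theorem 2.2 have no common bound. They spread over so many scales that the response reveals essentially one binary choice.

(b) The average over $x$ cannot be replaced by a fixed $x$. Take $p=q=1$, let $X$ be continuous and $B$ standard normal, and put $A=\eta A'$ with $A'$ independent of $B$. As $\eta\to0$, the law of the sample converges in variation to a limit that does not involve $A'$. At $x=0$, however, the sign of the response is the sign of $A'$.

### 2.2. Consistency for the coefficient distribution

The same estimator recovers $F_{AB}$ whenever $F_{AB}$ is identified, without knowledge of a compact set supporting it.

**PROPOSITION 2.3 (Consistency).** *Suppose $F_{AB}$ is the only distribution $G$ with $G^x=F_{AB}^x$ for $F_X$-almost every $x$. Then $\hat F_n$ converges weakly to $F_{AB}$ in probability.*

## 3. Construction of $\hat F_n$

The estimator matches fitted and observed probabilities on a family of boxes. From now on, $C$ denotes a constant depending only on $p$ and $q$, and $\kappa$ denotes a quantity of the form $e^{C\sqrt{\log n}}$. Both may change from line to line. Write $|\cdot|$ for Euclidean norm or cardinality and $*$ for transpose. Put $m=n^{1/(2q+1)}$, so that

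$$(n/m)^{1/2}=m^q=n\rho_n^2. \tag{3.1}$$

We also need the norm

$$\|\sigma\|_2^2=\sup\sum_W\sigma(W)^2,$$

where the supremum is over finite families of disjoint boxes. Clearly $\|\sigma\|\le\|\sigma\|_2$.

*Choice of the distance.* The next proposition supplies the boxes. It is deterministic.

**PROPOSITION 3.1 (Adapted boxes).** *Let $n\ge4$, and let $x_1,\dots,x_N$ be $p\times q$ matrices, with $N\le n$. Let $\Gamma\subset R^{p+q}$ be a nonempty set of at most $n(pn+1)^{p+q}$ points, and let $G_0$ be a finitely supported distribution on $R^{p+q}$. There is a finite family of sequences of boxes $W=(W_1,\dots,W_N)$, each with a weight $\lambda_W>0$, a level $L_W\ge1$ and an $N\times N$ matrix $S_W$, having the following properties.*

D1. *For every $i$ and every finite signed measure $\sigma$,*
$$\sum_W\lambda_W\sigma(W_i)^2\le\kappa\|\sigma\|_2^2 .$$
*In particular, $\sum_W\lambda_W1_{W_i}\le\kappa$.*

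D2. *Let $G$ and $G'$ be distributions on $\Gamma$ such that $G^{x_i}$ and $G'^{\,x_i}$ give mass at most $1/n$ to every hyperplane $\{y_j=c\}$. Then $\sigma=G^{x_i}-G'^{\,x_i}$ satisfies*
$$\|\sigma\|^2\le\kappa\sum_W\lambda_W\sigma(W_i)^2+\kappa/n^2 .$$

D3. *For all $i$ and $W$, $G_0^{x_i}(W_i)\le\kappa/L_W$.*

D4. *The absolute row sums of each $S_W$ are at most $\kappa m^q$, and*
$$\sum_W\lambda_WL_W^{-1}\operatorname{tr}(S_WS_W^*)\le\kappa m^q .$$

D5. *Let $K_W(\beta)\in R^N$ have coordinates $1\{\beta(x_i)\in W_i\}$. For every $\beta\in\Gamma$,*
$$\sum_W\lambda_WL_W^{-1}|K_W(\beta)-S_WK_W(\beta)|^2\le\kappa n/m .$$

Property D2 says that these boxes control all others. By D3, $1/L_W$ serves as a variance when $G_0$ is close to the truth. Properties D4 and D5 then split each response pattern into a low-dimensional part and a remainder with small variance. The matrices $S_W$ are used only in the analysis.

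*The estimator.* For $n<4$, let $\hat F_n$ be the point mass at zero. For $n\ge4$, split the sample into a first part of size $n_1=\lfloor n/2\rfloor$ and a second part of size $N=n-n_1$.

1. From the first part, compute the pilot estimator $\hat F_{n_1}$. Also choose a grid $\Lambda$ containing one point $\beta$ for each attainable array of signs $\operatorname{sgn}(Y_{ij}-\beta_j(X_i))$, $i\le n_1$, $j\le p$. Counting faces of a hyperplane arrangement gives $|\Lambda|\le(pn+1)^{p+q}$.

2. Relabel the second part as $i=1,\dots,N$. To break ties, choose $\delta>0$ so that $n\delta$ is smaller than every nonzero $|\beta_j(X_i)-\gamma_j(X_i)|$ with $\beta,\gamma\in\Lambda$. For a measure $\sigma$ on $R^p$, let $\bar\sigma$ be the average of its translates by $k\delta(1,\dots,1)$, $1\le k\le n$. For a coefficient distribution $G$, define $\bar G$ by translating the intercept in the same way. Let $\Gamma$ consist of all these translates of points of $\Lambda$.

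3. Apply Proposition 3.1 to $X_1,\dots,X_N$, to $\Gamma$, and to $G_0=\overline{\hat F_{n_1}}$.

4. Let $P_i$ be the point mass at $Y_i$. Define $\hat F_n$ to minimize, over distributions $G$ on $\Lambda$,
$$\sum_W\lambda_W\sum_{i=1}^N\bigl[\bar P_i(W_i)-\bar G^{X_i}(W_i)\bigr]^2. \tag{3.2}$$

REMARKS. (a) For fixed $n$, all objects in the construction have bounded size, and the conditions defining them are semialgebraic in the data. The choices can therefore be made measurably.

(b) Step 4 is a convex quadratic program. Step 3 rests on an existence proof, and we make no claim that the estimator is practical to compute.

## 4. Half-spaces and ellipsoids

Beran and Millar (1994) doubted that supremum norms over Vapnik–Červonenkis classes suit the estimation of $F_{AB}$. For the conditional distribution of the response, Theorem 2.1 shows that one such norm works very well. The exponent, however, depends on the class.

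Let $\|\sigma\|_{\rm H}$ be the supremum of $|\sigma|$ over open half-spaces of $R^p$. An open half-space is an increasing union of balls, so the next bound also holds for balls and for ellipsoids.

**THEOREM 4.1 (Lower bound for half-spaces).** *Let $p\ge2$ and $q\ge1$. There is $c=c(p)>0$ such that, for all large $n$ and every estimator $\hat P(\cdot\mid x)$ of the conditional distributions,*

$$\sup_{F_{AB},F_X}E\int\|\hat P(\cdot\mid x)-F_{AB}^x\|_{\rm H}\,dF_X(x)\ge\frac{c\,n^{-1/4-1/(p-1)}}{\log n}.$$

By (1.2), this exceeds $\rho_n$ by a power of $n$ when $p>8q+5$. With one regressor, boxes keep the exponent $1/3$ for every $p$, while the exponent for ellipsoids is at most $1/4+1/(p-1)$. The design used in the proof depends on $n$. We do not determine the exact exponent for half-spaces.

## 5. Proofs

We use three standard facts. The second is in Blumer, Ehrenfeucht, Haussler and Warmuth (1989); for the others, see van der Vaart and Wellner (1996).

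(E1) Over a VC class of dimension $v$, the expected uniform error of the empirical measure of $k$ iid points is at most $C(v/k)^{1/2}$.

(E2) In the same setting, the largest probability of a member containing none of the $k$ points has expectation at most $Cv\log(2k)/k$.

(E3) Suppose each of $Z_1,\dots,Z_k$ is a sum of independent centered variables bounded by $b$, with total variance at most $v$. Then $E\max_l|Z_l|\le C\{(v\log2k)^{1/2}+b\log2k\}$.

**PROOF OF THEOREM 2.1.** Proposition 3.1 is proved separately below. Write $F=F_{AB}$ and $R_n^2=E\,d^2(\hat F_n,F)$, and let $n\ge4$.

*The grid.* Let $\beta^\circ\in\Lambda$ have the same signs as $\beta$ in step 1, and let $F_\circ$ be the image of $F$ under $\beta\mapsto\beta^\circ$. We claim that

$$E\int\|F_\circ^x-F^x\|_2^2\,dF_X(x)\le C\log n/n. \tag{5.1}$$

The sets

$$E_\beta=\{(x,y):\operatorname{sgn}(y_j-\beta_j(x))\ne\operatorname{sgn}(y_j-\beta_j^\circ(x))\text{ for some }j\}$$

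belong to a fixed VC class and contain no observation from the first part. Put

$$\Delta(x)=(F\times F)\{(\beta,\gamma):(x,\gamma(x))\in E_\beta\}.$$

By (E2), $E\int\Delta\,dF_X\le C\log n/n$.

Fix $x$ and a family of disjoint boxes $W$. Fix one of the $2p$ sides, say a side in coordinate $j$. Let $O_W$ be the set of $\beta$ for which $\beta(x)\in W$ and $\beta^\circ(x)$ lies beyond that side of $W$. These sets are disjoint. If $\beta,\gamma\in O_W$, some half-line contains $\beta_j(x)$ and $\gamma_j(x)$ but neither $\beta_j^\circ(x)$ nor $\gamma_j^\circ(x)$. At least one of $(\beta,\gamma)$ and $(\gamma,\beta)$ is then counted in $\Delta(x)$. Hence

$$\sum_WF(O_W)^2\le2\Delta(x).$$

The same argument applies when $\beta^\circ(x)\in W$ and $\beta(x)$ lies beyond the side. Since $|F_\circ^x(W)-F^x(W)|$ is at most the sum of these $4p$ probabilities, $\|F_\circ^x-F^x\|_2^2\le32p^2\Delta(x)$. This proves (5.1).

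*The fit at the observed covariates.* Condition on the first part and on $X_1,\dots,X_N$, and write $E'$ for conditional expectation. Give arrays the inner product

$$\langle u,v\rangle=\sum_W\lambda_W\sum_iu_W(i)v_W(i),$$

with norm $|\cdot|_\lambda$. Writing $G=\hat F_n$, define

$$g_W(i)=(\bar G^{X_i}-\bar F_\circ^{X_i})(W_i),\quad b_W(i)=(\bar F^{X_i}-\bar F_\circ^{X_i})(W_i),\quad \xi_W(i)=(\bar P_i-\bar F^{X_i})(W_i).$$

The $\xi_W(i)$ are centered and are independent across $i$. Comparing $G$ with $F_\circ$ in (3.2) gives

$$|g|_\lambda^2\le2\langle b+\xi,g\rangle. \tag{5.2}$$

Put $\varepsilon_i=\|\hat F_{n_1}^{X_i}-F^{X_i}\|$. Averaging translates increases neither $\|\cdot\|$ nor $\|\cdot\|_2$. Thus D1 and D3 give

$$|b|_\lambda^2\le\kappa\sum_i\|F^{X_i}-F_\circ^{X_i}\|_2^2,\qquad \bar F^{X_i}(W_i)\le\kappa/L_W+\varepsilon_i. \tag{5.3}$$

Let $V_W$ be $S_W$ with row $i$ replaced by zero whenever $\varepsilon_i>1/L_W$. Let $V$ act on arrays through the blocks $V_W$. For $\beta\in\Gamma$, put

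$$e(\beta)=K(\beta)-VK(\beta),\qquad Z_\beta=\langle\xi,e(\beta)\rangle.$$

Since $g=\int K(\beta)\,d(\bar G-\bar F_\circ)(\beta)$,

$$\langle\xi,g\rangle\le\langle V^*\xi,g\rangle+2\max_{\beta\in\Gamma}|Z_\beta|.$$

Inserting this in (5.2) yields

$$|g|_\lambda^2\le8|b|_\lambda^2+8|V^*\xi|_\lambda^2+8\max_{\beta\in\Gamma}|Z_\beta|. \tag{5.4}$$

On the rows retained in $V_W$, (5.3) gives $E'\xi_W(i)^2\le\kappa/L_W$. By independence and D4, $E'|V^*\xi|_\lambda^2\le\kappa m^q$.

The $i$th summand of $Z_\beta$ is the centered version of

$$\int\sum_W\lambda_We_W(\beta)(i)\,1_{W_i}(y)\,\bar P_i(dy).$$

It is bounded by $\kappa m^q$, by D1 and D4. By Jensen's inequality, the Cauchy–Schwarz inequality and D1, its variance is at most

$$\kappa\sum_W\lambda_W\,e_W(\beta)(i)^2\,\bar F^{X_i}(W_i).$$

Sum over $i$. The terms with $\varepsilon_i\le1/L_W$ contribute at most $\kappa n/m$, by (5.3) and D5. In the other terms, $e_W(\beta)(i)=1\{\beta(X_i)\in W_i\}$ and $\bar F^{X_i}(W_i)\le\kappa\varepsilon_i$. By D1, they contribute at most $\kappa\sum_i\varepsilon_i$. Since $\log(2|\Gamma|)\le C\log n$, (E3) and (3.1) give

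$$E'\max_{\beta\in\Gamma}|Z_\beta|\le\kappa m^q+\kappa\Bigl(\sum_i\varepsilon_i\Bigr)^{1/2}.$$

We next remove the translations. Given a box, replace its $j$th side by $[l,u+n\delta]$, where $l$ and $u$ are the least and greatest values $\beta_j(X_i)$, $\beta\in\Lambda$, in that side. If there are no such values, the box has mass zero under both $G^{X_i}$ and $F_\circ^{X_i}$. By the choice of $\delta$, a translated grid response lies in the new box exactly when the original response lies in the old one. Also, an average of the $n$ translates of a probability gives mass at most $1/n$ to each hyperplane $\{y_j=c\}$. Hence D2 gives

$$\|G^{X_i}-F_\circ^{X_i}\|^2\le\|\bar G^{X_i}-\bar F_\circ^{X_i}\|^2\le\kappa\sum_W\lambda_Wg_W(i)^2+\kappa/n^2 .$$

Combine these estimates with (5.1), and use $E\varepsilon_i\le R_{n_1}$. The result is

$$E\,\frac1N\sum_i\|\hat F_n^{X_i}-F^{X_i}\|^2\le\kappa\{\rho_n^2+(R_{n_1}/n)^{1/2}\}. \tag{5.5}$$

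*Passage to a new covariate.* We adapt the sampling argument of Schapire, Freund, Bartlett and Lee (1998). Condition on the first part only. Let $F_{X,N}$ be the empirical distribution of $X_1,\dots,X_N$, and put $\psi_G(x)=\|G^x-F^x\|$.

Fix a dyadic $t\in[1/n,1]$. The sets $\{\beta:\beta(x)\in W\}$, over all $x$ and all boxes $W$, form a VC class. By (E1), each distribution $G$ on $\Lambda$ has an approximant $G'$, made of $\lceil C/t^2\rceil$ equally weighted points of $\Lambda$, with $\sup_x|\psi_G-\psi_{G'}|\le t$. There are at most $\exp(Ct^{-2}\log n)$ approximants, and

$$\{\psi_G>3t\}\subset\{\psi_{G'}>2t\}\subset\{\psi_G>t\}.$$

Apply Bernstein's inequality and a union bound to the middle sets. Simultaneously for all $G$ on $\Lambda$,

$$F_X\{\psi_G>3t\}\le2F_{X,N}\{\psi_G>t\}+\zeta_t,\qquad E\zeta_t\le Ct^{-2}\log n/n .$$

For $0\le\psi\le1$, summing over these values of $t$ gives

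$$\psi^2\le36\sum_tt^21\{\psi>3t\}+36/n^2,\qquad \sum_tt^21\{\psi>t\}\le\tfrac43\psi^2 .$$

Therefore $R_n^2$ is at most $96$ times the left side of (5.5), plus $C\log^2n/n$.

*The recursion.* Young's inequality gives $\kappa(R/n)^{1/2}\le R^2/16+C\kappa^{4/3}n^{-2/3}$, and $n^{-2/3}\le\rho_n^2$. So, for one fixed $C$,

$$R_n^2\le\tfrac1{16}R_{n_1}^2+e^{C\sqrt{\log n}}\rho_n^2 .$$

Now $\rho_{n_1}^2\le3\rho_n^2$ and $R_2,R_3\le1$. After enlarging $C$, induction gives $R_n^2\le2e^{C\sqrt{\log n}}\rho_n^2$. □

**PROOF OF THEOREM 2.2.** Take $p=1$ until the last paragraph.

*Binary choices.* Let $\theta$ be smooth, with compact support in the open unit ball. We first show that, if $\int|\omega|^{q+1}|\hat\theta(\omega)|^2d\omega$ is below a constant depending on $q$, there is a random $(a,b)$ with $|a|,|b|\le1$ such that

$$P(a+b\cdot x=0)=0,\qquad E\operatorname{sgn}(a+b\cdot x)=\theta(x),\qquad |x|\le1. \tag{5.6}$$

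Here $\hat\theta$ is the Fourier transform. Gautier and Kitamura (2013) give a related Sobolev description of choice probabilities on the sphere.

Fourier inversion in polar coordinates gives $\theta(x)=\int_{S^{q-1}}f(v,v\cdot x)\,dv$, with the real function

$$f(v,t)=\frac1{2(2\pi)^q}\int_R|s|^{q-1}\hat\theta(sv)e^{ist}\,ds.$$

Hence, for $|x|\le1$,

$$\theta(x)=c_0+\int\operatorname{sgn}(v\cdot x-t)\,\sigma(dv,dt),$$

where $c_0$ is a constant and $\sigma=\frac12\partial_tf\,dv\,dt$ on $S^{q-1}\times[-1,1]$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the total variation of $\sigma$ is at most $C(\int|\omega|^{q+1}|\hat\theta|^2)^{1/2}$. This also bounds $|c_0|$, because $\theta$ vanishes somewhere in the ball. Suppose the bound is at most $1/2$. Place the positive part of $\sigma$ on $(a,b)=(-t,v)$ and the negative part on $(t,-v)$. Divide the remaining mass between $(\pm1,0)$ so as to contribute $c_0$. This gives (5.6).

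*An ideal experiment.* Choose an integer $J$ such that $\alpha J>1$ and $\alpha J$ is not an integer. Let $w(u)$ be the distance from $u$ to the multiples of $1/J$. Put $M=\lceil m\rceil$ and $\epsilon=c_1M^{-(q+1)/2}$, where $c_1\le2^{-J-1}$ is small.

Divide a fixed cube inside the open unit ball into $M^q$ equal cubes $Q_l$. Let $\chi_l$ be rescaled copies of one smooth function with values in $[0,1]$, supported in the interior of $Q_l$ and equal to one on the concentric cube of half the side. For signs $\tau_{lk}$, put

$$\theta_k=\epsilon\sum_l\tau_{lk}\chi_l,\qquad1\le k\le J.$$

Disjointness of supports gives $\int|\omega|^{2s}|\hat\theta_k|^2\le C\epsilon^2M^{2s}$ for $s=0$ and $s=q+1$. By the Cauchy–Schwarz inequality, $\int|\omega|^{q+1}|\hat\theta_k|^2\le Cc_1^2$. Thus (5.6) applies to every $\theta_k$ when $c_1$ is small enough.

Split $[0,1]$ into $J$ equal intervals, and let $k(u)$ index the one containing $u$. In the ideal experiment, the response $U$ given $x$ has density $1-\theta_k(x)$ on the left half of the $k$th interval and $1+\theta_k(x)$ on the right half. Where $\chi_l(x)=1$, an interval with endpoints $u\le v$ in $[0,1]$ has coverage error

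$$\bigl|v-u-\alpha-\epsilon\tau_{l,k(v)}w(v)+\epsilon\tau_{l,k(u)}w(u)\bigr|.$$

Its average over $\tau_{l1},\dots,\tau_{lJ}$ is at least $\epsilon w(\alpha)/4$. If $|v-u-\alpha|\ge w(\alpha)/2$, this follows from Jensen's inequality. Otherwise $v-u>1/J$, so the two signs are independent, and $w(u)+w(v)\ge w(v-u)\ge w(\alpha)/2$. The average is then at least $\epsilon\max\{w(u),w(v)\}$, which suffices.

Fix the signs for all cubes except $Q_l$. Compare each of the $2^J$ resulting sample laws with the law obtained by setting $\theta_1,\dots,\theta_J$ to zero on $Q_l$. The Kullback–Leibler divergence is at most $n\epsilon^2M^{-q}\le c_1^2$, so the variation distance is at most $c_1$. The $2^J$ laws therefore dominate a common measure of mass at least $1-2^Jc_1\ge1/2$. Integrate the preceding bound against this measure and over $\{\chi_l=1\}$, and sum over $l$. Every interval rule, randomized or not, has risk at least $c\epsilon$ on average over $\tau$.

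*Realization in model* (1.1). Draw $k$ uniformly from $\{1,\dots,J\}$, and then $(a,b)$ from (5.6) for $\theta_k$. Independently, draw $T$ uniformly from $[0,L]$. Put

$$A=k+\tfrac15e^{-T}a,\qquad B=\tfrac15e^{-T}b,\qquad Y^0=k+\tfrac15e^{-T}\operatorname{sgn}(a+b\cdot X).$$

Given $(X,k,a,b)$, the variables $Y-k$ and $Y^0-k$ have the same sign. The logarithms of their absolute values are uniform on two intervals of length $L$, displaced by $\log|a+b\cdot X|$. The conditional laws of $Y$ and $Y^0$ given $X$ thus have mean variation distance at most

$$E\min\{1,|\log|a+b\cdot X||/L\},$$

which tends to zero as $L\to\infty$.

Let $\Phi$ be the continuous cdf that $Y^0$ has when all $\theta_k$ vanish. Then $U=\Phi(Y^0)$ has the ideal conditional law. This transformation is monotone and almost surely invertible. Since $n$ is fixed and there are finitely many $\tau$, the lower bound persists for $Y$, with half the constant, when $L$ is large.

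For general $p$, take the intercept to be $A(1,\dots,1)$. With equal rows, the response is $Y(1,\dots,1)$, and a box determines an interval for $Y$. Finally, add to all coefficients an independent noise vector with a smooth density supported in a ball of radius $\eta$. The new sample is a randomization of the old one. The conditional cdf of $Y$ is continuous, so the conditional probabilities of boxes change by $o(1)$, uniformly over boxes, as $\eta\to0$. By dominated convergence the bound persists for small $\eta$. Rescaling puts the coefficients in the unit ball. □

**PROOF OF PROPOSITION 2.3.** By Theorem 2.1, it suffices to show that $d(G_k,F_{AB})\to0$ implies $G_k\Rightarrow F_{AB}$. Any subsequence has a further subsequence along which $\|G_k^x-F_{AB}^x\|\to0$ for all $x$ in a set $\mathcal X$ of full measure.

The maps $\beta\mapsto\beta(x)$, $x\in\mathcal X$, have no common nonzero null vector. Otherwise a translate of $F_{AB}$ would contradict the hypothesis. Finitely many of these maps therefore determine $\beta$ linearly, and the subsequence is tight. Every limit $G$ has $G^x=F_{AB}^x$ on $\mathcal X$, so $G=F_{AB}$. □

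The proof of Proposition 3.1 uses two results from real algebraic geometry.

(G1) [Guth (2015).] For any finite set of hyperplanes in $R^{q+1}$ and any integer $r\ge1$, there is a nonzero polynomial $P$ of degree at most $r$ such that each connected component of $\{P\ne0\}$ meets at most a fraction $C/r$ of the hyperplanes.

(G2) [Basu, Pollack and Roy (2005).] If $P$ is a nonzero polynomial of degree at most $r$ on $R^{q+1}$, then $\{P\ne0\}$ has at most $Cr^{q+1}$ components. On $\{P=0\}$, any $u\ge1$ affine functions take at most $Cr^{q+1}u^q$ sign vectors.

Write $x_{ij}\in R^q$ for the $j$th row of $x_i$, and $|h|$ for the mass of a measure $h$.

**LEMMA 5.1 (One cut).** *Let $h$ be a finite measure with finite support in $R^{p+q}$. Fix $j\le p$ and an integer $r\ge1$. There are a nonzero polynomial $P$ of degree at most $r$ on $R^{q+1}$, and at most $Cr^{q+1}$ labeled sets $\Gamma_c\subset\operatorname{supp}h$ with $h(\Gamma_c)\le C|h|/r$, having the following property. For each $i$, the line is cut into labeled open intervals by at most $r$ points $y$, all satisfying $P(x_{ij},y)=0$. If $\beta\in\operatorname{supp}h$ and $\beta_j(x_i)$ lies in an interval labeled $c$, then $\beta\in\Gamma_c$.*

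PROOF. Associate with $\beta=(a,b)$ the hyperplane $\{(x,y):y=a_j+x\cdot b\}$ in $R^{q+1}$.

First, (G1) holds with weights. Replace the hyperplane of $\beta$ by $\lceil Mh\{\beta\}\rceil$ vertical translates within distance $1/M$, choosing all translates distinct. Normalize the polynomials given by (G1), and take a nonzero subsequential limit $P$ as $M\to\infty$. In a component $c$ of $\{P\ne0\}$, choose a compact connected set whose interior meets each original hyperplane that meets $c$. For large $M$ in the subsequence, this set lies in one component for the $M$th polynomial and meets all translates of those hyperplanes. Hence the set $\Gamma_c$ of points whose hyperplanes meet $c$ has mass at most $C|h|/r$. The number of components is bounded by (G2).

Fix $i$. Since $P(x_{ij},\cdot)$ may vanish identically, choose $v\in R^q$ with $P(x_{ij}+tv,y)\not\equiv0$ as a polynomial in $(t,y)$. Write

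$$P(x_{ij}+tv,y)=t^k\{Q(y)+tQ_1(t,y)\},\qquad Q\not\equiv0.$$

Cut the line at the real roots of $Q$. They satisfy $P(x_{ij},y)=0$, whether $k=0$ or $k>0$.

In a resulting interval $I$, take a compact interval $I_0$ whose interior contains every $\beta_j(x_i)\in I$ with $\beta\in\operatorname{supp}h$. For small $t_0$, the connected set $\{(x_{ij}+tv,y):0<t<t_0,\ y\in I_0\}$ avoids $\{P=0\}$ and meets the hyperplanes of all these points. Label $I$ by the component containing this set. □

The next lemma explains why $p$ does not enter the exponent.

**LEMMA 5.2 (Products).** *Let $\mathcal A$ be a nonempty set of at most $n$ indices and $h$ a finite measure with finite support. Let $K(i,\beta)$ be a product of $k\le2p$ functions $K_1,\dots,K_k$ with values in $\{0,1\}$. Suppose that, for each factor $K_l$ and any $\beta^1,\dots,\beta^u$, the vectors $(K_l(i,\beta^1),\dots,K_l(i,\beta^u))$, $i\in\mathcal A$, take at most $\kappa u^q$ values. Then for $1\le s\le n$ there is a matrix $S$ such that $\operatorname{tr}(SS^*)$ and all absolute row sums of $S$ are at most $\kappa s^q$, and*

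$$\int|K(\cdot,\beta)-SK(\cdot,\beta)|^2\,dh(\beta)\le\kappa|\mathcal A||h|/s. \tag{5.7}$$

PROOF. We first obtain (5.7) for an orthogonal projection of rank at most $\kappa s^q$. We may assume $|h|>0$ and, rounding down, $s=2^J$. Use induction on $k$. For $k=0$, project onto the constants.

Write $[\![M]\!]^2=\int|M(\cdot,\beta)|^2dh(\beta)$. Draw $\beta^1,\dots,\beta^u$ independently from $h/|h|$, and draw $I$ uniformly from $\mathcal A$. Given the $\beta$'s, the joint entropy of $K_1(I,\beta^1),\dots,K_1(I,\beta^u)$ is at most $\log n$. By the chain rule, one of these variables has mean conditional entropy at most $(\log n)/u$ given its predecessors. The variance of a Bernoulli variable is at most its entropy. So some fewer than $u$ columns of $K_1$ generate a partition of $\mathcal A$ whose averaging operator $\Pi$ satisfies

$$[\![K_1-\Pi K_1]\!]^2\le|\mathcal A||h|(\log n)/u.$$

Take $u=1,2,4,\dots,2^J$ and form successive common refinements. This gives nested partitions $\mathcal P_0,\dots,\mathcal P_J$, with operators $\Pi_l$, such that

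$$|\mathcal P_l|\le\kappa2^{lq},\qquad[\![K_1-\Pi_lK_1]\!]^2\le\kappa2^{-l}|\mathcal A||h|.$$

Put $D_0=\Pi_0K_1$ and $D_l=(\Pi_l-\Pi_{l-1})K_1$. Then $[\![D_l]\!]^2\le\kappa2^{-l}|\mathcal A||h|$. With $K'=K_2\cdots K_k$ and pointwise products,

$$K=(K_1-\Pi_JK_1)K'+\sum_{l=0}^JD_lK'. \tag{5.8}$$

On a cell $\mathcal C\in\mathcal P_l$, the function $D_l(i,\beta)$ equals some $d_{\mathcal C}(\beta)$ not depending on $i$. Apply the induction hypothesis to $K'$ on $\mathcal C$, with measure $d_{\mathcal C}^2h$ and parameter $s2^{-l}$. Over all cells of $\mathcal P_l$, the resulting subspaces have total dimension at most $\kappa s^q$. They approximate $D_lK'$ with squared error at most

$$\frac{\kappa2^l}{s}\sum_{\mathcal C}|\mathcal C|\int d_{\mathcal C}^2\,dh=\frac{\kappa2^l}{s}[\![D_l]\!]^2\le\frac{\kappa|\mathcal A||h|}{s}.$$

The squared norm of the first term in (5.8) obeys the same bound. Add the subspaces over $l$ and use the triangle inequality. Since $J\le\log_2n$ and there are at most $2p$ induction steps, the extra factors are absorbed in $\kappa$.

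Let $\Pi$ be the projection so obtained and $\nu$ its rank. Form $S$ by replacing row $i$ of $\Pi$ with zero whenever $\Pi_{ii}>s\nu/|\mathcal A|$. At most $|\mathcal A|/s$ rows change, so (5.7) persists. Also $\operatorname{tr}(SS^*)\le\nu$. Each remaining row has absolute sum at most $(|\mathcal A|\Pi_{ii})^{1/2}\le(s\nu)^{1/2}\le\kappa s^q$. □

**PROOF OF PROPOSITION 3.1.** The construction follows the multilevel structures of geometric range searching [Matoušek (1993)]. The final averaging plays the role of the reweighting in Chazelle and Welzl (1989).

Fix a distribution $\pi$ on $\Gamma$. We first construct a family with all weights equal to one that satisfies D1–D4, and satisfies D5 on average under $\pi$. Let $H$ be the equal mixture of $\pi$, $G_0$ and the uniform distribution on $\Gamma$. With $C_0\ge1$ the constant in Lemma 5.1, put

$$r=\lceil C_0e^{\sqrt{\log n}}\rceil,\qquad T=\lceil\log(4|\Gamma|)/\sqrt{\log n}\rceil .$$

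Then $T\le C\sqrt{\log n}$. Thus $C^{pT}$ and every fixed power of $Tr$ are bounded by $\kappa$.

*The tree.* Each node $v$ has a list $\Gamma_v\subset\operatorname{supp}H$ and, for every $i$, a product set $U_v(i)\subset R^p$. At the root these are $\operatorname{supp}H$ and $R^p$. To cut $v$ in coordinate $j$, apply Lemma 5.1 to the restriction of $H$ to $\Gamma_v$. There is one child for each label $c$. Its list is $\Gamma_c$, and its $i$th set consists of those $y\in U_v(i)$ for which $y_j$ lies in an interval labeled $c$. By induction,

$$\beta\in\operatorname{supp}H\ \text{ and }\ \beta(x_i)\in U_v(i)\quad\text{imply}\quad\beta\in\Gamma_v. \tag{5.9}$$

A node has type $(t_1,\dots,t_p)$ if it is reached by $t_1$ cuts in coordinate 1, followed by $t_2$ cuts in coordinate 2, and so on. Construct the nodes of all types in $\{0,\dots,T\}^p$, using one fixed cut for each node and coordinate. Give a type the level $L=r^{t_1+\cdots+t_p}$.

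Each factor of $U_v(i)$ consists of at most $Tr+1$ open intervals, which we number from left to right. For each node $v$ and each $(l_1,\dots,l_p)\in\{1,\dots,Tr+1\}^p$, define a sequence $W$ by letting $W_i$ be the product of the $l_j$th intervals. If one of these is missing, let $W_i$ be empty. Set $L_W=L$. Lemma 5.1 shows that, within each type:

- (a) there are at most $\kappa L^{q+1}$ sequences $W$;
- (b) for each $i$, the boxes $W_i$ are disjoint, and at most $\kappa L$ of them are nonempty;
- (c) every node has $H(\Gamma_v)\le\kappa/L$;
- (d) if some $t_j=T$, then $\Gamma_v\cap\Gamma$ is empty.

For (b), note that each cut uses at most $r+1$ labels at a given $i$. For (d), note that $(C_0/r)^T<1/(3|\Gamma|)$.

Property D1 follows from (b), because there are only $(T+1)^p$ types. Property D3 follows from (5.9), (c) and $G_0\le3H$.

*Property* D2. Fix $i$ and a box $I_1\times\cdots\times I_p$. The intervals produced in coordinate 1 form a tree of depth $T$, in which each interval has at most $r+1$ children. At each depth, at most two intervals meet $I_1$ without lying inside it. So $I_1$ is a disjoint union of at most $2T(r+1)$ tree intervals, at most $2Tr$ cut points, and subsets of at most two intervals of depth $T$.

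For each tree interval used, decompose $I_2$ in the same way, starting from the node to which that interval belongs. Continue through all coordinates. The box is thereby split into three kinds of pieces: at most $\kappa$ boxes $W_i$, at most $\kappa$ subsets of hyperplanes $\{y_j=c\}$, and subsets of sets $U_v(i)$ with some $t_j=T$. By (5.9) and (d), pieces of the last kind contain no $\beta(x_i)$ with $\beta\in\Gamma$. The Cauchy–Schwarz inequality now gives D2.

*Properties* D4 *and* D5. For a type with $L>m$, put $S_W=0$. By disjointness, this type contributes at most $N/L\le n/m$ to D5.

Suppose $L\le m$. Let $W$ belong to the node $v$, and put $\mathcal A_W=\{i:W_i\ne\emptyset\}$. We may discard $W$ if this set is empty. On $\mathcal A_W$,

$$K_W(\beta)(i)=\prod_{j=1}^p1\{\beta_j(x_i)>l_{ij}\}\,1\{\beta_j(x_i)<u_{ij}\},$$

where $(l_{ij},u_{ij})$ is the $j$th side of $W_i$. For fixed $j$, the points $(x_{ij},l_{ij})$ with $l_{ij}$ finite all lie on the zero set of one nonzero polynomial of degree at most $Tr$. That polynomial is the product of those used in coordinate $j$ on the path to $v$. The same holds for the upper endpoints. By (G2), each of the $2p$ factors satisfies the hypothesis of Lemma 5.2; infinite endpoints add at most one further vector.

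Apply that lemma with $s=m/L$ and with $h$ the restriction of $H$ to $\Gamma_v$. Extend the resulting matrix by zeros to obtain $S_W$. Its absolute row sums are at most $\kappa m^q$. By (5.9) and (c),

$$\operatorname{tr}(S_WS_W^*)\le\kappa(m/L)^q,\qquad\int|K_W(\beta)-S_WK_W(\beta)|^2\,dH(\beta)\le\kappa|\mathcal A_W|/m .$$

Multiply these bounds by $L^{-1}$ and sum over the type. By (a), the first sum is at most $\kappa m^q$. By (b), $\sum_W|\mathcal A_W|\le\kappa LN$, so the second is at most $\kappa n/m$. Summing over types proves D4. Since $\pi\le3H$, it also proves D5 on average under $\pi$.

*Removal of $\pi$.* Each family just constructed has a cost vector in $R^\Gamma$, given by the left side of D5. For every $\pi$, some cost vector has $\pi$-average at most $\kappa n/m$, where $\kappa$ does not depend on $\pi$. The convex hull of the cost vectors must then contain a vector with all coordinates below $2\kappa n/m$. Otherwise, a separating hyperplane would supply a $\pi$ under which every cost vector has average at least $2\kappa n/m$.

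By Carathéodory's theorem, this vector is a convex combination of at most $|\Gamma|+1$ cost vectors. Merge the corresponding families, using the coefficients of the combination as the weights $\lambda_W$. Properties D1–D4 are preserved, and D5 now holds for every $\beta\in\Gamma$. □

**PROOF OF THEOREM 4.1.** Setting all but one column of $X$ to zero, we may take $q=1$. Put $M=\lceil n^{1/2}\rceil$. Let $F_X$ be uniform on unit vectors $x_1,\dots,x_M\in R^p$ whose mutual distances are at least $cM^{-1/(p-1)}$. Define

$$\omega=CM^{2/(p-1)}(\log n)^{1/2},\qquad\epsilon=(8M\log n)^{-1/2},$$

and, for signs $\tau_1,\dots,\tau_M$,

$$f_\tau(a,b)=\epsilon\sum_{l=1}^M\tau_l\sin\{\omega(x_l\cdot a+b)\}.$$

Let $\tilde f_\tau$ be $f_\tau$ truncated to $[-1,1]$. This function is odd, so $1+\tilde f_\tau$ is a probability density with respect to the standard normal law $\Phi$ on $R^{p+1}$. Call the resulting distribution $F_\tau$. For independent uniform signs, Hoeffding's inequality gives $P(|f_\tau(\beta)|>1)\le2n^{-4}$ at every $\beta$. Thus the average over $\tau$ of $\int|f_\tau-\tilde f_\tau|\,d\Phi$ is $O(n^{-3})$.

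At the covariate $x_k$, the response determines exactly the component of $\beta$ orthogonal to $(-x_k,1)/\sqrt2$. The inner product of this unit vector with $(x_l,1)$ is $|x_k-x_l|^2/\sqrt8$. Under $\Phi$, the conditional expectation of the $l$th sine given the response is therefore bounded in absolute value by

$$\exp(-\omega^2|x_k-x_l|^4/16).$$

For $l\ne k$, this is at most $n^{-4}$ if $C$ is large. For $l=k$, the sine equals $\sin(\omega x_k\cdot Y)$.

Let $Q_k$ have density $1+\epsilon\tau_k\sin(\omega x_k\cdot y)$ with respect to $\Phi^{x_k}$. We have shown that the variation distance between $F_\tau^{x_k}$ and $Q_k$ is $O(n^{-3})$ on average over $\tau$, uniformly in $k$. Replacing each $F_\tau^{x_k}$ by $Q_k$, in both the sample and the loss, changes the average risk by $O(n^{-2})$.

After this replacement, reversing $\tau_k$ changes the sample law by a Kullback–Leibler divergence of at most $8n\epsilon^2/M\le1/\log n$. It changes $Q_k\{y:x_k\cdot y>0\}$ by

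$$2\epsilon\Bigl|\int_0^\infty\sin(\omega z)\varphi(z)\,dz\Bigr|=2\epsilon\{\varphi(0)/\omega+O(\omega^{-2})\},$$

where $\varphi$ is the $N(0,2)$ density and we have integrated by parts. Apply the two-point testing bound at each $x_k$, and average over $k$ and $\tau$. The average risk is at least

$$c\epsilon/\omega-O(n^{-2})\ge c'\,n^{-1/4-1/(p-1)}/\log n$$

for all large $n$. □
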